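# LIMITS OF SPECTRAL REGULARIZATION IN RIDGE REGRESSION WITH REGULAR INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decaying covariance spectrum can lower the double-descent peak of ridge regression. For eigenvalues $k^{-\alpha}$ with $\alpha>1$, dimension $d$, and unit noise variance, a recent asymptotic analysis shows that the noise risk stays below $\alpha-1$ once the ridge penalty satisfies $(\alpha-1)\lambda d^{\alpha-1}\ge1$. However, it leaves open whether another spectrum or input distribution could do much better. Here, we answer this question for the exact noise risk and regular inputs, whose standardized one-dimensional marginals obey a fourth-moment bound and two-sided small-ball bounds. These include all centered log-concave distributions. At unit total variance and $\lambda=d^{-\beta}$ with fixed $\beta>0$, the lowest possible peak is $\beta+O(1/\log d)$. Every regular input attaining this value has eigenvalues of order $k^{-1-\beta}$ on a leading fraction of its spectrum. For Gaussian inputs whose leading eigenvalues approach $k^{-\alpha}$, an explicit spectrum keeps the noise risk at most $\alpha-1$ at every sample size with a threshold strictly below one, and no such spectrum lowers the threshold to $1/e$ as $d\to\infty$.

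## 1 INTRODUCTION

The prediction error of ridge regression can rise sharply when the number of samples approaches the dimension (Belkin et al., 2019; Hastie et al., 2022). This peak appears in the noise risk, the part of the error caused by label noise. Its height depends on both the ridge penalty and the input spectrum.

Anonymous (2026) quantified this dependence for the spectrum $\mu_k=k^{-\alpha}$, using the deterministic equivalent (DE) of the noise risk. For $\alpha>1$ and unit noise variance, their continuum noise curve starts at the level $\alpha-1$. By their Theorem 2, it never rises above this level exactly when $(\alpha-1)\lambda d^{\alpha-1}\ge1$. A polynomially small penalty therefore suffices to remove the peak.

That result compares power laws with each other. It does not say whether a spectrum with gaps or plateaus, or a non-Gaussian distribution, could reach the same noise level with a far smaller penalty. To settle this, we fix the dimension, total variance, and penalty, and minimize the maximum of the exact noise curve over the input distribution. We require only a regularity condition on one-dimensional marginals, which restricts neither the spectrum nor the independence of the coordinates.

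We prove three things.

- **A lower bound for every spectrum.** For regular inputs, a noise curve bounded by $H$ requires $\lambda\ge c\,d^{-H}\operatorname{Tr}\Sigma$, where $c$ depends only on $H$ and the regularity constant (Section 4, Theorem 1).
- **A strict but bounded improvement of the threshold.** For Gaussian inputs, a shifted power law with a flat end keeps the exact noise risk at most $\alpha-1$ in every dimension and at every sample size, with a threshold below one. Among Gaussian inputs whose leading eigenvalues approach $k^{-\alpha}$, the asymptotic threshold always exceeds $1/e$. At $\alpha=2$, the best threshold lies between $\pi^2/16$ and $8/9$ (Section 5, Theorems 2 and 3).
- **The lowest peak, and the necessity of a power law.** For regular inputs of unit total variance and $\lambda=d^{-\beta}$, the lowest peak is $\beta+O(1/\log d)$. Attaining it forces $\mu_k\asymp k^{-1-\beta}$ for $k\le cd$ (Section 6, Theorem 4).

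## 2 RELATED WORK

**Lower bounds on the noise risk.** Holzmüller (2021) and Mourtada (2022) give lower bounds for ridgeless estimators that hold for very general inputs and do not involve the spectrum. Bartlett et al. (2020), Tsigler & Bartlett (2023), and Cheng et al. (2024) give spectral lower bounds up to constant factors for independent coordinates. Our question cannot absorb such a factor, since replacing $H$ by $CH$ changes the power of $d$ in the required penalty. Theorem 1 has the exact exponent and allows dependent coordinates.

**Deterministic equivalents.** The DE of Dobriban & Wager (2018), Canatar et al. (2021), and Simon et al. (2023) gives the noise level $\alpha-1$ for power laws (Mallinar et al., 2022). Zhou et al. (2024) bound its ridgeless form for general spectra through effective ranks. Cheng & Montanari (2024) and Misiakiewicz & Saeed (2024) control its error under concentration assumptions. Regular inputs need not satisfy these assumptions, so our lower bound works directly with the exact risk.

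**Peak suppression by power laws.** The closest works are Anonymous (2026) and Rizzi et al. (2026), the latter for kernel regression. Both assume a power law and compute its effect. Here the power law is the conclusion of an extremal problem.

## 3 MODEL AND REGULAR INPUTS

Let $x=\Sigma^{1/2}z\in\mathbb R^d$, where $\mathbb E zz^\top=I$ and $\Sigma=\operatorname{diag}(\mu_1,\dots,\mu_d)$ with $\mu_1\ge\dots\ge\mu_d>0$. The rows of $X\in\mathbb R^{n\times d}$ are independent copies of $x$. The ridge estimator is $RX^\top y$ with $R=(X^\top X+\lambda I)^{-1}$, and the same $\lambda>0$ is used for every $n$. For independent centered label noise of variance one, the noise risk and its peak are

$$\mathcal V_n:=\mathbb E\operatorname{Tr}[\Sigma RX^\top XR],\qquad \mathcal P:=\sup_{n\ge1}\mathcal V_n. \tag{1}$$

The noise risk decreases in $\lambda$. It is unchanged when $\Sigma$ and $\lambda$ are multiplied by a common factor.

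For $K\ge1$, we call the input **$K$-regular** if, for every unit vector $v$ and every $0<u\le1$,

$$\mathbb E\langle z,v\rangle^4\le K,\qquad \frac uK\le\mathbb P\big(|\langle z,v\rangle|\le u\big)\le Ku. \tag{2}$$

The upper bound on the probability is a small-ball condition of the type used by Mourtada (2022). Centered Gaussian inputs, which we simply call Gaussian, are $3$-regular. Centered log-concave inputs are regular with an absolute constant, by the standard bounds on one-dimensional log-concave densities (Lovász & Vempala, 2007). Mixtures of centered Gaussians with covariances between $\Sigma/L$ and $L\Sigma$ are regular with $K$ depending only on $L$. For these mixtures, even $\|z\|^2/d$ need not concentrate.

To motivate the results, we recall the DE. With $C_k=\mu_k/(\mu_k+\kappa)$, it is

$$\frac\lambda\kappa+\sum_kC_k=n,\qquad \mathcal V^{\rm DE}=\frac{\sum_kC_k^2}{n-\sum_kC_k^2}. \tag{3}$$

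All four theorems concern the exact risk in Eq. (1).

## 4 A LOWER BOUND FOR EVERY SPECTRUM

The standard differentiation of Eq. (3) gives $\mathrm d\log(n\kappa)/\mathrm d\log n=-\mathcal V^{\rm DE}$. If the noise risk is at most $H$, then $n\kappa$ cannot decay faster than $n^{-H}$. Yet $n\kappa\le2\lambda$ at $n=2d$. This suggests a limit on the decay of the tail sums

$$T_k:=\lambda+\sum_{j>k}\mu_j .$$

The following theorem establishes that limit, including for inputs that Eq. (3) does not describe (Appendix A).

**Theorem 1 (A bounded noise curve limits spectral decay).** *If the input is $K$-regular and $\mathcal P\le H$, then*

$$T_j\le C\Big(\frac{k+1}{j+1}\Big)^HT_k\qquad\text{for all }0\le j\le k, \tag{4}$$

*where $C$ depends only on $K$ and an upper bound for $H$. In particular,*

$$\lambda\ge C^{-1}(d+1)^{-H}\operatorname{Tr}\Sigma. \tag{5}$$

With $H=\alpha-1$, Eq. (5) has the same power of $d$ as the criterion of Anonymous (2026). No spectrum and no regular distribution improves this power.

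The proof adds one sample at a time, as in the learning-curve calculations of Sollich & Halees (2002). It follows the logarithm of the residual of a test input. Exchanging the test input with the new sample bounds the first-order decrease of this logarithm by $\mathcal V_n/n$, with constant one. A bounded noise curve then supplies enough concentration to control the remaining terms.

## 5 THE THRESHOLD FOR REMOVING THE PEAK

We next ask how much the constant in the criterion can be improved. Fix $\alpha>1$ and put $H=\alpha-1$. In the DE, the condition $\mathcal V^{\rm DE}\le H$ is equivalent to the nonnegativity of

$$\Phi(\kappa):=\frac{H\lambda}{\kappa}+\sum_k\big(HC_k-\alpha C_k^2\big). \tag{6}$$

This function is additive over the eigenvalues. It shows that part of the penalty can be traded for a flat end of the spectrum. It also shows that shifting the index leaves a margin large enough to absorb the finite-sample error. Define

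$$c_+(\alpha):=\frac12\Big(1-\frac1{2\alpha}\Big)^{-\alpha},\qquad c_-(\alpha):=\Big[\Gamma\Big(1+\frac1\alpha\Big)\Gamma\Big(2-\frac1\alpha\Big)\Big]^\alpha. \tag{7}$$

Bernoulli's inequality gives $c_+(\alpha)<1$.

**Theorem 2 (Exact construction).** *For each $\alpha>1$ there is $B>0$, locally bounded in $\alpha$, with the following property. For every $d\ge1$, Gaussian inputs satisfy $\mathcal P\le\alpha-1$ in each of these cases:*

*(a) $\mu_k=(B+k)^{-\alpha}$ and $(\alpha-1)\lambda d^{\alpha-1}\ge1$;*

*(b) $\mu_k=(B+\min\{k,k_*\})^{-\alpha}$ with $k_*=\lfloor(1-\frac1{2\alpha})d\rfloor$, and $(\alpha-1)\lambda d^{\alpha-1}\ge c_+(\alpha)$.*

The proof is in Appendix B. Some change to the first eigenvalues is necessary for large $\alpha$. Indeed, take $\mu_k=k^{-\alpha}$, $\alpha\ge3$, and $\lambda\le2^{-\alpha}$, so that $T_1\le3\cdot2^{-\alpha}$. With $g$ standard normal, Markov's inequality gives

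$$\mathcal V_1\ge\frac12\,\mathbb E\frac{g^2}{(g^2+2T_1)^2}\ge c\,2^{\alpha/2}$$

for an absolute constant $c>0$.

Part (b) changes only the last $1/(2\alpha)$ of the spectrum in part (a). The next theorem limits the gain from any change that keeps the leading eigenvalues (Appendix C).

**Theorem 3 (Limit of the improvement).** *Let $\alpha>1$. Consider Gaussian inputs with spectra $\mu^{(d)}$ and penalties $\lambda_d$ such that $\mathcal P\le\alpha-1$ for every $d$ and*

$$\liminf_{k\to\infty}\ \liminf_{d\to\infty}\ k^\alpha\mu_k^{(d)}\ge1. \tag{8}$$

*Then*

$$\liminf_{d\to\infty}\,(\alpha-1)\lambda_dd^{\alpha-1}\ge c_-(\alpha)>1/e.$$

Both spectra of Theorem 2 satisfy Eq. (8). The best threshold in this class therefore lies in $[c_-(\alpha),c_+(\alpha)]\subset(1/e,1)$. At $\alpha=2$ this interval is $[\pi^2/16,\,8/9]$. As $\alpha\downarrow1$, both ends tend to one.

## 6 THE LOWEST PEAK AND THE SPECTRA THAT ATTAIN IT

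We now fix the penalty and optimize the input. Theorems 1 and 2 determine the optimal value. Because Eq. (4) holds between any two indices, it also constrains the optimal spectra (Appendix D).

**Theorem 4 (Optimality of power laws).** *Fix $\beta>0$ and $K\ge3$, and let $\lambda=d^{-\beta}$. Over all $K$-regular inputs in $\mathbb R^d$ with $\operatorname{Tr}\Sigma=1$,*

$$\inf\mathcal P=\beta+O(1/\log d)\qquad(d\to\infty). \tag{9}$$

*Moreover, for each $L\ge0$ there are $c,C>0$, depending only on $\beta,K,L$, such that every such input with $d\ge2$ and $\mathcal P\le\beta+L/\log d$ satisfies*

$$\mu_k\le Ck^{-1-\beta}\quad(k\le d),\qquad \mu_k\ge ck^{-1-\beta}\quad(k\le cd).$$

For comparison, the DE peak for equal eigenvalues is asymptotic to $d^{\beta/2}/2$. The optimal exponent $1+\beta$ agrees, up to $O(1/\log d)$, with the threshold exponent $\alpha_c$ of Anonymous (2026), which solves $(\alpha_c-1)\lambda d^{\alpha_c-1}=1$.

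Neither probability bound in Eq. (2) can be dropped from Theorem 1. For the upper bound, multiply an input from Theorem 2 by an independent Bernoulli variable of mean $p\in(0,1)$. The standardized fourth moment is $3/p$, and the lower probability bound still holds. The new noise risk is $p\,\mathbb E\mathcal V_N$, where $N\sim\operatorname{Bin}(n,p)$ and $\mathcal V_0=0$. A penalty of order $d^{-H}$ thus gives a peak of at most $pH$, contrary to Eq. (5).

For the lower bound, take $d=1$ and $x=\pm1$. Then $\mathcal V_n=n/(n+\lambda)^2\le1$ for arbitrarily small $\lambda$.

## 7 DISCUSSION

For regular inputs and a polynomially small penalty, the spectrum can lower the peak to about $\log(\operatorname{Tr}\Sigma/\lambda)/\log d$ and no further. Reaching this value to within $O(1/\log d)$ requires power-law decay, up to constants, on a leading fraction of the spectrum. The criterion of Anonymous (2026) thus has the optimal power of the dimension. For Gaussian inputs with the same leading eigenvalues, its constant can be improved, but by a factor smaller than $e$.

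**Limitations.** We bound only the noise risk, with one penalty shared by all sample sizes. Theorem 2 bounds the noise curve and does not assert that it is monotone. The best threshold between $c_-$ and $c_+$ remains undetermined, and we do not know whether the fourth-moment assumption can be removed. The constants $B$ and $C$ are not optimized.

## A PROOF OF THEOREM 1

We first show that the residual of a test input has a deterministic scale $s_n$. We then bound the decay of $s_n$ and compare it with the tail sums. Finally, we treat the first few samples. Throughout, the input is $K$-regular and $\mathcal P\le H$. The constants $C$ and $m_0$ depend only on $K$ and an upper bound for $H$.

Let $z,z_1,z_2,\dots$ be independent standardized inputs. Let $X_n$ contain the first $n$ training inputs, and write $\mathbb E_n$ for expectation given $X_n$. Define

$$M_n:=\lambda\Sigma^{1/2}(X_n^\top X_n+\lambda I)^{-1}\Sigma^{1/2},\qquad \tau_n:=\lambda+\operatorname{Tr}M_n,\qquad \rho_n:=\frac{\operatorname{Tr}M_n^2}{\tau_n^2},$$

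$$a_n:=\lambda+z^\top M_nz,\qquad b_n:=\lambda+z_{n+1}^\top M_nz_{n+1},\qquad h_n:=\|M_nz_{n+1}\|^2,\qquad v_n:=\mathbb E_n\frac{h_n}{b_n^2}.$$

The trace in Eq. (1) equals $\sum_i\|\Sigma^{1/2}Rx_i\|^2$. The Sherman–Morrison formula and exchangeability therefore give

$$M_{n+1}=M_n-\frac{M_nz_{n+1}z_{n+1}^\top M_n}{b_n},\qquad \mathbb Ev_n=\frac{\mathcal V_{n+1}}{n+1}\le\frac H{n+1}. \tag{10}$$

In particular, $M_n$ decreases in the positive semidefinite order. Note also that $h_n\le\|M_n\|b_n$.

**Lemma A.1.** *Let $Q=\ell+z^\top Az$ with $\ell\ge0$, $A\succeq0$, and $\mathbb EQ=1$. Then, for $u>0$,*

$$\mathbb EQ^2\le K,\qquad \mathbb P(Q\le u)\le3K\sqrt u,\qquad \mathbb E\log^2Q\le C,\qquad \mathbb E\log(1+u/Q)\le Cu^{1/4}.$$

*Proof.* Write $Q$ as a convex combination $\sum_iw_i\xi_i^2$, where $\xi_0=1$ and the other $\xi_i$ are marginals of $z$ along unit vectors. Convexity gives the first bound.

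If $Q\le u<1/2$, the indices with $\xi_i^2\le2u$ carry weight at least $1/2$. By Markov's inequality, this has probability at most $2K\sqrt{2u}$. The second bound is trivial for $u\ge1/2$.

The second bound implies $\mathbb EQ^{-1/4}\le C$. The last two follow from this, $\mathbb EQ=1$, and $\log(1+y)\le4y^{1/4}$. □

Hölder's inequality gives $(\mathbb E_nh_n)^3\le v_n(\mathbb E_nh_nb_n)^2$. By Cauchy–Schwarz and Lemma A.1, $\mathbb E_nh_nb_n\le K\tau_n\mathbb E_nh_n$. Since $\mathbb E_nh_n=\rho_n\tau_n^2$, we obtain

$$\rho_n\le K^2v_n,\qquad \mathbb E_n\frac{h_n}{b_n}\le\tau_n\sqrt{\rho_nv_n}\le K\tau_nv_n. \tag{11}$$

**Lemma A.2.** *For each $n\ge1$ there is a deterministic $s_n>0$ such that the event*

$$\mathcal G_n:=\{|\tau_n/s_n-1|\le n^{-1/12},\ \rho_n\le n^{-1/2}\}$$

*has probability at least $1-Cn^{-1/6}$.*

*Proof.* Let $F(t):=\lambda/t+\sum_i\min\{\nu_i/t,1\}$, where the $\nu_i$ are the eigenvalues of $M_n$. Deleting a sample adds a positive semidefinite matrix of rank at most one to $M_n$. By interlacing, this changes $F(t)$ by at most one. The Efron–Stein inequality gives $\operatorname{Var}F(t)\le n$.

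The function $\mathbb EF(t)$ decreases continuously from infinity to zero. Choose $t$ with $\mathbb EF(t)=q:=n^{2/3}$, and put $s_n:=qt$ and $\varepsilon:=n^{-1/12}$. By Chebyshev's inequality, Markov's inequality, and $\mathbb E\rho_n\le K^2H/n$, with probability at least $1-Cn^{-1/6}$,

$$|F(t)/q-1|\le\varepsilon/4,\qquad 2q\rho_n\le\varepsilon^2/16.$$

In that case at most $2q$ eigenvalues exceed $t$. By Cauchy–Schwarz, their sum is at most $\tau_n\sqrt{2q\rho_n}\le\varepsilon\tau_n/4$. Hence $(1-\varepsilon/4)\tau_n\le tF(t)\le\tau_n$, and $\mathcal G_n$ holds. □

We take $m_0$ so large that, for $n\ge m_0$, we have $\mathbb P(\mathcal G_n)\ge3/4$ and $s_n/2\le\tau_n\le2s_n$ on $\mathcal G_n$. Lemma A.1 then gives

$$\mathbb E_n|\log(a_n/s_n)|\le C\quad\text{on }\mathcal G_n. \tag{12}$$

**Lemma A.3.** *For $N\ge m\ge m_0$, we have $s_m\le C(N/m)^Hs_N$. For Gaussian inputs, as $m\to\infty$, the factor $C$ can be replaced by $1+o(1)$, and $a_m/s_m\to1$ in probability. These limits are uniform over $N\ge m$ and all $d,\Sigma,\lambda$ with $\mathcal P\le H$.*

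*Proof.* First let $m\le N\le2m$, and set $t:=m^{-1/12}s_m$. Write $y_n:=z^\top M_nz_{n+1}$, so that $\delta_n:=a_n-a_{n+1}=y_n^2/b_n$. Then

$$\log\frac{a_n+t}{a_{n+1}+t}\le\frac{\delta_n}{a_{n+1}+t}=\frac{\delta_n}{a_n+t}+\frac{\delta_n^2}{(a_n+t)(a_{n+1}+t)}\le\frac{\delta_n}{a_n}+\frac{\delta_n^2}{t^2}.$$

The two terms satisfy

$$\begin{aligned}
\mathbb E_n\frac{\delta_n}{a_n}&\le\frac12\mathbb E_n\Big[\frac{y_n^2}{a_n^2}+\frac{y_n^2}{b_n^2}\Big]=v_n,\\
\mathbb E_n\delta_n^2&\le K\,\mathbb E_n\frac{h_n^2}{b_n^2}\le K^2\|M_n\|\tau_nv_n.
\end{aligned}$$

The first line uses the symmetry between $z$ and $z_{n+1}$. The second uses the fourth moment of $z$, the bound $h_n\le\|M_n\|b_n$, and Eq. (11).

On $\mathcal G_m$ and for $n\ge m$, monotonicity gives $\|M_n\|\tau_n\le\sqrt{\rho_m}\,\tau_m^2\le4m^{-1/12}t^2$. Summing over $m\le n<N$ and using Eq. (10),

$$\mathbb E\Big[\mathbf 1_{\mathcal G_m}\log\frac{a_m+t}{a_N+t}\Big]\le H\log\frac Nm+Cm^{-1/12}. \tag{13}$$

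The logarithm is nonnegative, so we may replace $\mathcal G_m$ by $\mathcal G:=\mathcal G_m\cap\mathcal G_N$, which has probability at least $1/2$.

We now remove $t$. On $\mathcal G$, Eq. (12) and Jensen's inequality show that the average of the logarithm over $z$ is at least $\log s_m-C-\log(2s_N+t)$. Thus Eq. (13) gives $s_m\le C(2s_N+t)$. After increasing $m_0$, this implies $s_m\le Cs_N$. Consequently $t/\tau_N\le Cm^{-1/12}$ on $\mathcal G$, and the last bound of Lemma A.1 yields

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\log\frac{a_m}{a_N}\Big]\le H\log\frac Nm+Cm^{-1/48}. \tag{14}$$

Define $\gamma_n:=\log s_n+\mathbb E[\mathbf 1_{\mathcal G_n}\log(a_n/s_n)]$. By Eq. (12) and $s_m\le Cs_N$, the difference $\gamma_m-\gamma_N$ exceeds the left side of Eq. (14) by at most $C\,\mathbb P(\mathcal G^c)\le Cm^{-1/6}$. Therefore

$$\gamma_m-\gamma_N\le H\log(N/m)+Cm^{-1/48}.$$

The errors are summable along $m,2m,4m,\dots$, so this inequality extends to all $N\ge m$. Since $|\gamma_n-\log s_n|\le C$, the first claim follows.

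For Gaussian inputs, $\mathbb E_n(a_n/\tau_n-1)^2=2\rho_n\le2n^{-1/2}$ on $\mathcal G_n$. Hence $a_n/s_n\to1$ in probability, uniformly. The bound on $\mathbb E\log^2Q$ gives uniform integrability, so $\gamma_n-\log s_n\to0$ uniformly. □

To compare $s_n$ with the spectrum, let $\widetilde X$ be $X_n$ with the test input added as row $0$, and let $W:=\widetilde X\widetilde X^\top+\lambda I_{n+1}$. The Schur complement formula gives

$$a_n=\frac1{(W^{-1})_{00}}=\min_{w_0=1}w^\top Ww. \tag{15}$$

**Lemma A.4.** *For $k\ge m_0$, we have $T_k\le2s_k$ and $s_{8k}\le CT_k$.*

*Proof.* The matrix $\lambda(X_k^\top X_k+\lambda I)^{-1}$ dominates the projector onto $\ker X_k$, whose rank is at least $d-k$. Ky Fan's principle gives $\tau_k\ge T_k$, which proves the first bound.

Let $n=8k$, and let $\Pi$ project onto the orthogonal complement of the first $\min\{k,d\}$ columns of $\widetilde X$. Exchangeability of the rows gives

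$$\mathbb E(1-\Pi_{00})\le\frac18,\qquad \mathbb E(\Pi W\Pi)_{00}=\frac{\mathbb E\operatorname{Tr}(\Pi W)}{n+1}\le T_k.$$

With probability at least $1/2$, therefore, $\Pi_{00}\ge1/2$ and $(\Pi W\Pi)_{00}\le4T_k$. Taking $w=\Pi e_0/\Pi_{00}$ in Eq. (15) then gives $a_n\le16T_k$. By Lemma A.1 and $\mathbb P(\mathcal G_n^c)\le1/4$,

$$\tfrac12\le\mathbb P(a_n\le16T_k)\le\tfrac14+3K\sqrt{32T_k/s_n}.$$

This proves the second bound. □

**Lemma A.5.** $T_0\le CT_{m_0}$.

*Proof.* We claim that for each $L>0$ there is $\eta=\eta(L,K)\in(0,1/2]$ such that

$$\tau_n-\|M_n\|\le\eta\tau_n\quad\Longrightarrow\quad v_n\ge L.$$

Condition on $X_n$, and let $\xi$ be the component of $z_{n+1}$ along a top eigenvector of $M_n$. Under the hypothesis, $b_n=\|M_n\|(\xi^2+Y)$ with $Y\ge0$ and $\mathbb E_nY\le2\eta$. Also $h_n\ge\|M_n\|^2\xi^2$.

Fix $u\in(0,1]$ and put $u':=u/(4K^2)$. If $2\eta/u'^2\le u/(4K)$, then Eq. (2) and Markov's inequality show that $\{u'<|\xi|\le u,\ Y\le u'^2\}$ has probability at least $u/(2K)$. On this event, $h_n/b_n^2\ge1/(4u^2)$. Thus $v_n\ge1/(8Ku)$, and taking $u$ small proves the claim.

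Now let $N=8m_0$ and $L=2HN$. By Eq. (10), with probability at least $1/2$ we have $v_n<L$ for all $n<N$. In that case $\tau_{n+1}\ge\tau_n-\|M_n\|>\eta\tau_n$ at every step, so $\tau_N\ge\eta^NT_0$. This event intersects $\mathcal G_N$, where $\tau_N\le2s_N\le CT_{m_0}$. □

*Proof of Theorem 1.* For $m_0\le j\le k$, Lemmas A.3 and A.4 give

$$T_j\le2s_j\le C(8k/j)^Hs_{8k}\le C'(k/j)^HT_k.$$

Lemma A.5 and the monotonicity of $T_j$ extend Eq. (4) to $j<m_0$. Taking $j=0$ and $k=d$ gives Eq. (5). □

## B PROOF OF THEOREM 2

The proof has three steps. We relate the exact risk to $\Phi$, bound $\Phi$ from below, and show that this lower bound exceeds the error. The first step uses Gaussian integration by parts for resolvents, as in Benaych-Georges & Couillet (2016). The last uses the splitting of the spectrum from Bartlett et al. (2020).

Write $XX^\top=\sum_k\mu_kg_kg_k^\top$ with independent $g_k\sim\mathcal N(0,I_n)$, and set

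$$G:=(XX^\top+\lambda I)^{-1},\quad t:=\operatorname{Tr}G,\quad t_2:=\operatorname{Tr}G^2,\quad \omega:=\frac{\|G\|}t,\quad \widehat{\mathcal V}:=\sum_k\mu_k^2g_k^\top G^2g_k.$$

Since $RX^\top=X^\top G$, we have $\mathcal V_n=\mathbb E\widehat{\mathcal V}$. Recall that $H=\alpha-1$.

**Lemma B.1.** *For Gaussian inputs,*

$$H-\mathcal V_n\ge\mathbb E\Big[\frac{t_2}{t^2}\Phi(1/t)\Big]-17\,\mathbb E\big[\omega(H+\widehat{\mathcal V})\big]. \tag{16}$$

*Proof.* Fix $k$, and write $g=g_k$, $\mu=\mu_k$, $q_j=g^\top G^jg$, and $\Delta=1+\mu t$. Differentiation in $g$ gives

$$\begin{aligned}
\nabla t&=-2\mu G^2g,&\operatorname{div}(Gg)&=t-\mu(tq_1+q_2),\\
\nabla t_2&=-4\mu G^3g,&\operatorname{div}(G^2g)&=t_2-\mu(tq_2+t_2q_1+2q_3).
\end{aligned}$$

For $\psi(t)=1$ or $\psi(t)=1/t$, consider the vector field

$$F:=\frac\psi\Delta G^2g-\frac{\psi\mu t_2}{\Delta^2}Gg.$$

It and its derivatives grow at most polynomially, so $\mathbb E[g^\top F-\operatorname{div}F]=0$. Substituting the derivatives above,

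$$g^\top F-\operatorname{div}F=\psi q_2-\frac{\psi t_2}{\Delta^2}+\mathcal E,$$

where, with primes denoting derivatives in $t$,

$$\mathcal E=\frac{2\psi\mu q_3}\Delta-\frac{\psi\mu^2t_2q_2}{\Delta^2}+2\mu q_4\Big(\frac\psi\Delta\Big)'-2\mu^2t_2q_3\Big(\frac\psi{\Delta^2}\Big)'-\frac{4\psi\mu^2q_4}{\Delta^2}.$$

We have $\mu/\Delta\le1/t$, $t_2\le\|G\|t$, $q_{2+j}\le\|G\|^jq_2$, and $|(\psi/\Delta^j)'|\le(j+1)\psi/(t\Delta^j)$. The five terms are thus bounded in absolute value by $\psi q_2$ times $2\omega$, $\omega$, $4\omega^2$, $6\omega^2$, and $4\omega^2$. Since $\omega\le1$,

$$\big|\mathbb E[\psi q_2]-\mathbb E[\psi t_2/\Delta^2]\big|\le17\,\mathbb E[\omega\psi q_2]. \tag{17}$$

The identity $t=\lambda t_2+\sum_k\mu_kg_k^\top G^2g_k$ gives

$$H-\widehat{\mathcal V}=\frac{H\lambda t_2}t+\sum_k\Big(\frac{H\mu_k}t-\mu_k^2\Big)g_k^\top G^2g_k.$$

Apply Eq. (17) to both parts of each summand. With $C_k=\mu_kt/(1+\mu_kt)$, the main terms sum to $(t_2/t^2)\Phi(1/t)$. The errors sum to at most $17\,\mathbb E[\omega(H+\widehat{\mathcal V})]$. □

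**The lower bound on $\Phi$.** Take $B\ge\max\{10,4\alpha\}$. We treat both cases together by setting $k_*=d$ in case (a). Let $p:=d-k_*$ and $D:=B+k_*$. In both cases $p\le(d+B)/(2\alpha)$, that is, $(2H+1)p\le D$. Define $\lambda_0$ by

$$H\lambda_0=D^{-H}-HpD^{-\alpha}. \tag{18}$$

In case (a), $H\lambda_0\le d^{-H}$. In case (b), $p\ge p_0:=d/(2\alpha)$ and $D\ge d-p_0\ge\alpha p_0$. The right side of Eq. (18) decreases in $p$, and it decreases in $D$ when $D\ge\alpha p$. Replacing first $p$ by $p_0$ and then $D$ by $d-p_0$ gives $H\lambda_0\le c_+(\alpha)d^{-H}$. Thus $\lambda\ge\lambda_0$ in both cases, and by monotonicity we may assume $\lambda=\lambda_0$.

Fix $\kappa>0$, and put $f(y):=(1+\kappa y^\alpha)^{-1}$ and $\phi:=Hf-\alpha f^2$. Then $\phi=-(yf)'$, and the total variation of $\phi$ on $[B,\infty)$ is at most $2\alpha f(B)$. Comparing the sum with its integral,

$$\sum_{k\le k_*}\phi(B+k)\ge(B-2\alpha)f(B)-Df(D).$$

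With $\zeta:=\kappa D^\alpha$, the penalty and the remaining $p$ eigenvalues satisfy

$$\frac{H\lambda_0}\kappa+p\phi(D)-Df(D)=\frac D{\zeta(1+\zeta)}-p\,\frac{H+(2H+1)\zeta}{\zeta(1+\zeta)^2}\ge0,$$

because $(2H+1)p\le D$. Adding the two displays gives

$$\Phi(\kappa)\ge\frac{B-2\alpha}{1+\kappa B^\alpha}\qquad\text{for all }\kappa>0. \tag{19}$$

**The error term.** In the rest of this appendix, constants depend only on $\alpha$, locally uniformly, and not on $B$, $d$, or $n$. The construction gives $\mu_k\asymp(k+B)^{-\alpha}$ and $\lambda\asymp(d+B)^{-H}$. Set

$$m:=\min\{\lfloor n/2\rfloor,d\},\qquad A:=\lambda I+\sum_{k>m}\mu_kg_kg_k^\top,\qquad \ell:=\lambda+(n+B)^{-H}.$$

Then $T_m\le C\ell$, and we claim that

$$\mathbb E\|A\|^4\le C\ell^4,\qquad \mathbb E\|A^{-1}\|^4\le C\ell^{-4}. \tag{20}$$

The first bound is trivial if $m=d$. Otherwise, Chevet's inequality gives $\mathbb E\|A-\lambda I\|^{1/2}\le\sqrt{T_m}+\sqrt{n\mu_{m+1}}\le C\sqrt\ell$. This norm is a $\sqrt{\mu_{m+1}}$-Lipschitz function of the Gaussian entries, so Gaussian concentration gives the bound (Vershynin, 2018).

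For the second, let $r:=2n+\lceil B\rceil$. If $d<m+r$, then $\lambda\ge c\ell$, which suffices. Otherwise $A\succeq\lambda I+\mu_{m+r}UU^\top$ for an $n\times r$ standard Gaussian matrix $U$. Halko et al. (2011, Proposition 10.4) show that, for $r-n\ge4$ and $y\ge1$,

$$\mathbb P\Big(\|U^\dagger\|\ge\frac{e\sqrt r}{r-n+1}\,y\Big)\le y^{-(r-n+1)}.$$

Hence $\mathbb E\|(UU^\top)^{-1}\|^4\le Cr^{-4}$. Together with $r\mu_{m+r}\ge c(n+B)^{-H}$ and $\|A^{-1}\|\le1/\lambda$, this proves Eq. (20).

Let $\chi:=\|A\|\|A^{-1}\|$. We have $G\preceq A^{-1}$, and by interlacing at least $n/2$ eigenvalues of $G$ are at least $1/\|A\|$. Therefore

$$1/t\le2\|A\|/n,\qquad \omega\le2\chi/n. \tag{21}$$

To bound $\widehat{\mathcal V}$, put $Z:=(g_1,\dots,g_m)$, $\Sigma_m:=\operatorname{diag}(\mu_1,\dots,\mu_m)$, and $Y:=Z^\top A^{-1}Z$. The terms with $k\le m$ sum to

$$\|GZ\Sigma_m\|_F^2=\|A^{-1}Z(\Sigma_m^{-1}+Y)^{-1}\|_F^2\le\|A^{-1}\|\operatorname{Tr}Y^{-1}\le\chi\operatorname{Tr}(Z^\top Z)^{-1}.$$

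The other terms sum to at most $T_m\|A^{-1}\|$, because $\mu_kg_k^\top Gg_k\le1$. The matrix $Z$ is independent of $A$, and $\mathbb E\operatorname{Tr}(Z^\top Z)^{-1}=m/(n-m-1)\le2$ for $n\ge4$. Equations (20) and (21) and Cauchy–Schwarz now give

$$\mathbb E[\omega(H+\widehat{\mathcal V})]\le C/n\qquad(n\ge4). \tag{22}$$

**Conclusion.** For $n\ge4$,

$$\begin{aligned}
n(H-\mathcal V_n)&\ge\mathbb E\frac{B-2\alpha}{1+B^\alpha/t}-C\\
&\ge\frac{B/2}{1+CB/n}-C\\
&\ge c\min\{n,B\}-C.
\end{aligned}$$

The first line uses Eqs. (16), (19), and (22), with $t_2/t^2\ge1/n$. The second uses Jensen's inequality and $\mathbb E[1/t]\le C\ell/n\le CB^{-H}/n$. Hence there is $n_0=n_0(\alpha)$ such that $\mathcal V_n\le H$ whenever $n,B\ge n_0$.

For $n<n_0$, the bound $\widehat{\mathcal V}\le\mu_1t\le\mu_1n\|A^{-1}\|$ and Eq. (20) give $\mathcal V_n\le Cn_0B^{-\alpha}(n_0+B)^H$. This is at most $H$ for large enough $B$. □

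## C PROOF OF THEOREM 3

We apply the Gaussian form of Lemma A.3 between a large fixed $m$ and a sample size $N$ proportional to $d$. The dimension bounds $s_N$ from above, and the leading eigenvalues bound $s_m$ from below. Again $H=\alpha-1$.

**The upper bound on $s_N$.** Let $u:=\alpha/H>1$ and $N:=\lceil ud\rceil$. At $n=N$, the matrix $W$ of Eq. (15) has at least $N+1-d$ eigenvalues equal to $\lambda$. By exchangeability,

$$\mathbb E\frac\lambda{a_N}=\frac{\lambda\,\mathbb E\operatorname{Tr}W^{-1}}{N+1}\ge1-\frac1u=\frac1\alpha.$$

Since $\lambda/a_N\le1$ and $a_N/s_N\to1$ in probability,

$$s_N\le(1+o(1))\,\alpha\lambda\qquad(d\to\infty). \tag{23}$$

**The lower bound on $s_m$.** Let

$$I_\alpha:=\int_0^\infty\frac{\mathrm dy}{1+y^\alpha}=\Gamma(1+1/\alpha)\Gamma(1-1/\alpha).$$

Fix $0<\theta<I_\alpha^\alpha$ and $0<\varepsilon<1$, and choose $L\ge4$ with $\int_{1/L}^L(1+\theta y^\alpha)^{-1}\mathrm dy>1$. Now take $W$ for $m$ training samples, so that it has size $n:=m+1$. Let $J:=\{k:n/L\le k\le Ln\}$. By Eq. (8), for large $m$ and then large $d$,

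$$W\succeq(1-\varepsilon)S,\qquad S:=\sum_{k\in J}k^{-\alpha}g_kg_k^\top,$$

with independent $g_k\sim\mathcal N(0,I_n)$.

Let $S_{-k}$ omit the $k$-th term. It has at least $3n$ terms, whose weights differ by a factor of at most $L^{2\alpha}$. The Gaussian singular value bounds show that its condition number is at most a constant $C(L,\alpha)$, except with probability exponentially small in $n$. The Hanson–Wright inequality (Vershynin, 2018) and a union bound then give, with probability tending to one,

$$q_k:=g_k^\top S_{-k}^{-1}g_k\ge(1-\varepsilon)\operatorname{Tr}S_{-k}^{-1}\ge(1-\varepsilon)\operatorname{Tr}S^{-1}\qquad\text{for all }k\in J.$$

By Sherman–Morrison, $n=\operatorname{Tr}(S^{-1}S)=\sum_{k\in J}(1+k^\alpha/q_k)^{-1}$. If all $q_k$ were at least $n^\alpha/\theta$, this sum would exceed $n$ for large $n$, by the choice of $L$. Hence, with probability tending to one,

$$\operatorname{Tr}W^{-1}\le(1-\varepsilon)^{-2}n^\alpha/\theta.$$

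On the other hand, each diagonal entry of $W^{-1}$ has the law of $1/a_m$. By Lemma A.3 and Markov's inequality, with probability tending to one at least $(1-\varepsilon)n$ of these entries exceed $(1-\varepsilon)/s_m$. Comparing the two bounds on the trace gives, for large $m$ and then large $d$,

$$(m+1)^Hs_m\ge(1-\varepsilon)^4\theta. \tag{24}$$

**Conclusion.** For large $m$, Lemma A.3 gives $(m+1)^Hs_m\le(1+\varepsilon)N^Hs_N$. Insert Eqs. (23) and (24), and let $d\to\infty$, then $\varepsilon\downarrow0$ and $\theta\uparrow I_\alpha^\alpha$. This yields

$$\liminf_{d\to\infty}H\lambda_dd^H\ge\frac{H\,I_\alpha^\alpha}{\alpha u^H}=\Big(\frac H\alpha I_\alpha\Big)^\alpha=c_-(\alpha).$$

Finally, $s\mapsto\log[\Gamma(1+s)\Gamma(2-s)]$ is strictly convex, vanishes at zero, and has derivative $-1$ there. Its value at $s=1/\alpha$ therefore exceeds $-1/\alpha$, so $c_-(\alpha)>1/e$. □

## D PROOF OF THEOREM 4

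For the lower bound in Eq. (9), it suffices to consider inputs with $\mathcal P\le\beta$. Equation (5) with $H=\mathcal P$ gives $d^\beta\le C(d+1)^{\mathcal P}$, where $C$ depends only on $\beta$ and $K$. Hence $\mathcal P\ge\beta-O(1/\log d)$.

For the upper bound, let $H=\beta+L_0/\log d$ and $\alpha=1+H$. For fixed $L_0>0$ and large $d$, we have $H\in[\beta,2\beta]$. The spectrum of Theorem 2(a) then has trace $S\ge(B+1)^{-\alpha}\ge c(\beta)>0$. Dividing this spectrum by $S$ at penalty $\lambda$ has the same effect as using the penalty $S\lambda$ with the original spectrum. Since $HS\lambda d^H\ge\beta c(\beta)e^{L_0}\ge1$ for a large enough constant $L_0$, the normalized input has $\mathcal P\le H$. This proves Eq. (9).

Now suppose that $\mathcal P\le H:=\beta+L/\log d$. For $0\le k\le d$, the factor $(k+1)^{L/\log d}$ lies between $1$ and $e^{2L}$. Apply Eq. (4) to the pairs $(0,k)$ and $(k,d)$, using $T_0\ge1$ and $T_d=d^{-\beta}$. This gives

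$$c(k+1)^{-\beta}\le T_k\le C(k+1)^{-\beta}\qquad(0\le k\le d). \tag{25}$$

The eigenvalues are ordered, so $k\mu_k/2\le T_{\lfloor k/2\rfloor}$. Hence $\mu_k\le C'k^{-1-\beta}$.

For the lower bound, choose an integer $q\ge2$ with $Cq^{-\beta}\le2^{-\beta-1}c$, using the constants of Eq. (25). For $1\le k\le d/q$,

$$qk\,\mu_k\ge T_k-T_{qk}\ge2^{-\beta-1}c\,k^{-\beta}.$$

Thus $\mu_k\ge c'k^{-1-\beta}$ on this range. □
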